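# NORMAL APPROXIMATION OF THE $F^+$ STATISTIC FOR GAUSSIAN DATA WITH AN ARBITRARY COVARIANCE MATRIX

Claude

*Autonomous unpublished manuscript*

In this article, we study Srivastava's statistic $F^+$, the Moore–Penrose version of Hotelling's $T^2$, for $n+1$ independent normal vectors of dimension $p>n\ge2$. The covariance matrix $\Sigma$ may be any positive definite matrix. We determine, up to absolute constants, the Kolmogorov distance from the null distribution of $F^+$ to the nearest normal law. This gives a necessary and sufficient condition for asymptotic normality under nonrandom normalization. A normalization computed from the sample eigenvalues satisfies the same upper bound. When the condition holds, we also obtain the power of the resulting test, uniformly in the mean vector. The limit theorem of Srivastava (2007) is shown to hold for all covariance matrices satisfying its hypothesis if and only if $n=o(p^{2/3})$. The results carry over to two samples with a common covariance matrix.

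*Key words and phrases*: Berry–Esseen bound, generalized Hotelling statistic, high-dimensional mean test, Moore–Penrose inverse, singular Wishart matrix.

## 1. Introduction

A microarray study may record thousands of gene expressions on a few dozen tissues. With $N=n+1$ observations in dimension $p>n$, the sample covariance matrix $S$ is singular, and Hotelling's test is unavailable. Srivastava (2007) used the Moore–Penrose inverse $S^+$ and tested for a zero mean with
$$F^+=n^{-2}(p-n+1)N\bar x'S^+\bar x .$$
His main theorem (his Theorem 2.3) concerns normal data for which
$$a_i=\operatorname{tr}\Sigma^i/p\ \text{ has a finite positive limit},\qquad i=1,\dots,4. \tag{1.1}$$
It asserts that, under the null hypothesis and as $n,p\to\infty$,
$$Z_S=(n/2)^{1/2}\{p(p-n+1)^{-1}\hat bF^+-1\}\to N(0,1). \tag{1.2}$$
Here $\hat b=\hat a_1^2/\hat a_2$ estimates $b=a_1^2/a_2$, with $\hat a_1=\operatorname{tr}S/p$ and $p\hat a_2=n^2\{\operatorname{tr}S^2-(\operatorname{tr}S)^2/n\}/\{(n-1)(n+2)\}$.

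Two difficulties arise in practice. Condition (1.1) excludes the strong factors and decaying spectra that correlated genes can produce. Also, $p/n$ need not be large: in Srivastava's colon example, $n=60$ and $p=103$ after selection of variables. We shall see that (1.2) is false in general unless $p$ grows faster than $n^{3/2}$.

Secchi *et al.* (2013) obtained the limit of this statistic for fixed $n$ as $p\to\infty$. Pan and Zhou (2011) and Li, Pan and Zhou (2026) treat Hotelling's statistic without normality, but for $p<n$. Chen *et al.* (2011) and Li *et al.* (2020) allow $p>n$ with $p/n$ convergent, but replace $S^+$ by a ridge inverse with a positive ridge parameter. In the proportional regime, Bodnar *et al.* (2016) proved a central limit theorem for linear spectral statistics of $S^+$. Bodnar and Parolya (2024) found limits and estimators of its weighted traces for bounded spectra.

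The conditional null mean of $F^+$ given $S$ is a multiple of $\operatorname{tr}\Sigma S^+$, the variance term in the risk of minimum-norm regression. Its approximation, called $m$ below, is known from Hastie *et al.* (2022) and, in dimension-free form, from Cheng and Montanari (2024). Its fluctuations in the proportional regime are studied by Li *et al.* (2021) for $\Sigma=I$, and by Li, Li and Wang (2026) for more general $\Sigma$. Our estimator $\hat m$ is a transform of one analysed, without spectral conditions, by Imanov *et al.* (2026). We claim no novelty for $m$ or $\hat m$. To our knowledge, earlier work gives neither a rate of convergence for $F^+$ with general $\Sigma$ nor a criterion for its asymptotic normality.

This article provides both, for normal data, with no condition on the spectrum of $\Sigma$ or on $p/n>1$. Section 2 contains the two-sided error bound, the range of validity of (1.2), and the power. Two samples are considered in Section 3 and examples in Section 4. Section 5 concludes, and the proofs are in the Appendix.

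## 2. One-sample problem

Let $x_1,\dots,x_N$ be iid $N_p(\mu,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_1,\dots,\lambda_p>0$ and $2\le n=N-1<p$. Put $V=nS$ and
$$Q=N\bar x'V^+\bar x=\frac{nF^+}{p-n+1}.$$
Let $t>0$ be the unique solution of
$$\sum_{j=1}^pq_j=n,\qquad q_j=\frac{t\lambda_j}{1+t\lambda_j}.$$
Define
$$s_k=\sum_jq_j^k,\qquad \delta=\sum_jq_j(1-q_j)=n-s_2,\qquad \beta_k=\frac{s_{k+1}-s_{k+2}}{\delta}.$$
The centre, the variance and the error rate will be
$$m=\frac{s_2}{\delta},\qquad \sigma^2=\frac{2\{ns_2+n^2(2\beta_1^2-\beta_1-\beta_2)\}}{\delta^3},\qquad \rho=\frac1{\delta^{1/2}}+\frac{s_6}{(s_4+s_2^2/\delta)^{3/2}}. \tag{2.1}$$
Lemma A.1 shows that $\sigma^2>0$.

Let $w_1,\dots,w_n$ be the nonzero eigenvalues of $V^+$, and let $\tau_k=\sum_iw_i^k$. We use
$$\hat m=\frac{n\tau_2}{\tau_1^2}-1,\qquad \hat\sigma^2=2(1+\hat m)^2\sum_{i=1}^n\Big(\frac{w_i^2}{\tau_2}-\frac{2w_i}{\tau_1}+\frac1n\Big)^2,\qquad Z^+=\frac{Q-\hat m}{\hat\sigma}. \tag{2.2}$$
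With probability one $\hat\sigma>0$, because $\hat\sigma^2$ is a nonzero rational function of eigenvalues that have a joint density.

### 2.1. Distribution of $F^+$ when $\mu=0$

Let $d_K$ denote the Kolmogorov distance. Let $\Delta$ be the infimum of $d_K(Q,G)$ over all nondegenerate normal laws $G$. Replacing $Q$ by $F^+$ does not change $\Delta$.

**Theorem 2.1.** *There are absolute constants $c,C>0$ such that, for all $2\le n<p$, all positive definite $\Sigma$, and $\mu=0$,*
$$c\min(1,\rho)\le\Delta\le d_K\Big(\frac{Q-m}{\sigma},N(0,1)\Big)\le C\rho \tag{2.3}$$
*and*
$$d_K\big(Z^+,N(0,1)\big)\le C\rho. \tag{2.4}$$

Thus, for each individual $\Sigma$, no nonrandom centring and scaling improves on $(m,\sigma)$ by more than a constant factor. The test that rejects when $Z^+>z_{1-\alpha}$ has size within $C\rho$ of $\alpha$ and needs no knowledge of $\Sigma$.

Since $\max_jq_j^6\le s_6\le s_4\max_jq_j^2$, we obtain the following criterion.

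**Corollary 2.1.** *Let $\mu=0$. Along any sequence of $(n,p,\Sigma)$, some nonrandom centring and scaling of $F^+$ converges to $N(0,1)$ if and only if*
$$\delta\to\infty\qquad\text{and}\qquad\frac{\max_jq_j^4}{s_4+s_2^2/\delta}\to0 .$$
*This condition is equivalent to $\rho\to0$, and it implies $Z^+\to N(0,1)$.*

**Corollary 2.2.** *Let $\mu=0$. We always have $\delta^{-1/2}\le\rho\le(1+a_4/a_2^2)\delta^{-1/2}$. Hence, under (1.1), $\Delta$ has exact order $\min(1,\delta^{-1/2})$. If $\Sigma$ has condition number at most $\kappa$, then $\Delta$ has exact order $\min(n,p-n)^{-1/2}$, with constants depending only on $\kappa$.*

For well-conditioned $\Sigma$ it is therefore enough that $n$ and $p-n$ tend to infinity, however slowly.

### 2.2. Range of validity of Srivastava's approximation

**Theorem 2.2.** *Let $\mu=0$, $n<p$ and $n\to\infty$.*

*(i) Assume (1.1), and let $\theta$ be the limit of $3a_2/a_1^2-2a_3/(a_1a_2)$. If $n^{3/2}/p\to\gamma\in[0,\infty)$, then $Z_S\to N(\gamma\theta/\sqrt2,\,1)$.*

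*(ii) The limit (1.2) holds for every sequence of covariance matrices satisfying (1.1) if and only if $n=o(p^{2/3})$. Otherwise it fails for $\Sigma=I$.*

Corollary 2.1 of Srivastava (2007) omits the factor $p/(p-n+1)$ from (1.2). In case (i) this changes $\theta$ to $\theta-1$. The bias then vanishes for $\Sigma=I$, but not in general. For example, if half of the eigenvalues equal 1 and half equal 2, then $\theta=14/15$.

### 2.3. Asymptotic distribution of $F^+$ when $\mu\ne0$

Define
$$\varphi(\mu)=N\delta^{-1}t^2\,\mu'\Sigma(I+t\Sigma)^{-2}\mu .$$

**Theorem 2.3.** *Fix $0<\alpha<1$. If $\rho\to0$, then*
$$\sup_{\mu\in\mathbb R^p}\Big|P_\mu(Z^+>z_{1-\alpha})-\Phi\big(-z_{1-\alpha}+\varphi(\mu)/\sigma\big)\Big|\to0 .$$

Suppose that (1.1) holds, the eigenvalues are bounded and $n/p\to0$. The expansions in the proof of Theorem 2.2 then give $\varphi(\mu)/\sigma\sim(n/p)(n/2)^{1/2}\mu'\Sigma\mu/a_2$. This is the shift in formula (2.24) of Srivastava (2007).

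## 3. Two-sample $F^+$ test

Consider independent samples of sizes $N_1,N_2$ from $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$. Let $V$ be the pooled matrix of sums of squares and products, and let $n=N_1+N_2-2$, with $2\le n<p$.

The proofs use only that $V$ is Wishart with $n$ degrees of freedom and is independent of $N^{1/2}\bar x\sim N_p(N^{1/2}\mu,\Sigma)$. Hence Theorems 2.1–2.3 and the corollaries remain true when $\bar x$, $\mu$ and $N$ are replaced by $\bar x_1-\bar x_2$, $\mu_1-\mu_2$ and $N_1N_2/(N_1+N_2)$.

## 4. Examples

**Example 4.1.** For $\Sigma=I$ we have $m=n/(p-n)$ and $\sigma^2=2np/(p-n)^3$. This agrees with the exact null law $Q\sim\chi^2_n/\chi^2_{p-n+1}$, with independent numerator and denominator (Srivastava 2007, Theorem 2.2).

**Example 4.2.** Let $\lambda_j=j^{-a}$ with $a>1$ fixed, and let $p\ge2n$. No rescaling of $\Sigma$ satisfies (1.1). Since $n\le\int_0^\infty t(t+x^a)^{-1}dx$, we have $t\ge c_an^a$, so $q_1,\dots,q_{2n}$ are bounded away from zero. Also $q_j\le n/j$. Thus $\delta$ and $s_4$ have order $n$, and $\Delta$ has exact order $n^{-1/2}$.

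**Example 4.3.** Each condition in Corollary 2.1 can fail. If $\lambda_j=2^{-j}$, then $\delta\le4$ for all $n$ and $p$. If $p=n^2$, $\lambda_1=n$ and the other eigenvalues equal 1, then $\delta\sim n$, but $q_1\to1/2$ and $s_4+s_2^2/\delta\to1/16$. In neither case is $F^+$ asymptotically normal under any nonrandom normalization.

## 5. Concluding remarks

For normal data, the accuracy of the normal approximation to $F^+$ is governed by the single number $\rho$. We have retained the normality assumption of Srivastava (2007) and have not computed the absolute constants. The lower bound concerns nonrandom normalizations only.

When $\rho$ is not small, identity (A.19) gives the exact null law of $Q$ conditionally on the eigenvalues of the uncentred Gram matrix. The resulting test is an instance of the rotation tests of Langsrud (2005).

## Appendix A: Proofs

We use the leave-one-out method of random matrix theory (Bai and Silverstein 2010), first on variables and then on observations. The letters $c,C$ denote positive absolute constants. We write $A\asymp B$ for $cB\le A\le CB$.

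**Lemma A.1.** *Let $\omega_1=\omega_2=1$, $\omega_3=1+\beta_1$ and $\omega_4=\omega_3(1+2\beta_1)-\beta_2$. Then*
$$\delta^3\sigma^2/2=\omega_4s_2^2-4\omega_3s_2s_3+2s_2s_4+2s_3^2+\delta s_4, \tag{A.1}$$
*and $\sigma^2\asymp m^2/\delta+s_4/\delta^2$. In particular, for $\delta\ge1$,*
$$m\le C\sigma\delta^{1/2},\qquad s_4^{1/2}\le C\sigma\delta,\qquad\sigma\le Cm,\qquad\sigma^3\rho\asymp\sigma^3\delta^{-1/2}+s_6\delta^{-3}. \tag{A.2}$$

**Proof.** Let $K=\delta^3\sigma^2/2$ and $\bar q=s_2/n$. Substituting $s_3=s_2-\delta\beta_1$, $s_4=s_2-\delta(\beta_1+\beta_2)$ and $n=s_2+\delta$ verifies both (A.1) and
$$K/n^2=\beta_1^2+(\bar q-\beta_1)^2+\delta^{-1}\sum_jq_j^2(q_j-\bar q)^2. \tag{A.3}$$
By (A.3), $K\ge s_2^2/2$ and $K\ge\delta\sum_j q_j^2(q_j-\bar q)^2$. Since $\delta s_2\le n^2/4$,
$$\delta s_4\le2K+2\delta\bar q^2s_2\le2K+s_2^2/2\le3K .$$
On the other hand, $0\le\beta_2\le\beta_1\le1$, so (A.1) gives $K\le10s_2^2+\delta s_4$. ∎

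**Notation.** By rotating and rescaling the data, we may assume that $\Sigma$ is diagonal and $t=\delta$. Then $\lambda_j=q_j/\{\delta(1-q_j)\}$. We also record that $1+m=n/\delta$, $\delta\le n$ and $\delta\le p-n$.

We write $X=O_*(a)$ if, for every $k\ge1$, there are $C_k,\delta_k$ depending only on $k$ such that $\|X\|_{L^k}\le C_ka$ whenever $\delta\ge\delta_k$. Such bounds are uniform in all indices. They can be added and multiplied, by the inequalities of Minkowski and Hölder. The symbols $O_1$ and $O_2$ mean the same bound in $L^1$ only or in $L^2$ only. In the lemmas below, $\delta$ exceeds a sufficiently large absolute constant.

We repeatedly use that, for a standard normal vector $z$ and a fixed matrix $A$,
$$\||Az|\|_{L^k}+\|z'Az-\operatorname{tr}A\|_{L^k}\le C_k\|A\|_F,$$
where the second term is included when $A$ is square.

Let $r\in\{n-2,n-1,n,n+1\}$; the quantities in (2.1) are always those defined with $n$. Let $z_1,\dots,z_p$ be iid $N_r(0,I)$, and let $Y$ be the $p\times r$ matrix with rows $\lambda_j^{1/2}z_j'$. For $J\subset\{1,\dots,p\}$ with $|J|\le3$, put
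$$W_J=\Big(\sum_{j\notin J}\lambda_jz_jz_j'\Big)^{-1},\qquad u_j^J=\lambda_jW_Jz_j,\qquad M_J=\sum_{j\notin J}u_j^Ju_j^{J\prime}.$$
We omit $J$ when it is empty, and write $Jj$ for $J\cup\{j\}$.

For $r=n$ we may take $V=YY'$, so that $V^+=YW^2Y'$ and
$$Q=\Big|\sum_j(g_j+h_j)u_j\Big|^2,\qquad h_j=(N/\lambda_j)^{1/2}\mu_j. \tag{A.4}$$
Here the $g_j$ are iid $N(0,1)$, independent of $Y$. For any $r$, the vector $\sum_j g_ju_j$ is the coefficient vector in the regression of an independent $N_p(0,\Sigma)$ column on $Y$. Given $Y$, it is $N_r(0,M)$.

**Lemma A.2.** *Let $|J|\le3$, and let $z\sim N_r(0,I)$ be independent of $W_J$. Then*
$$\|W_J\|=O_*(1),\qquad\operatorname{tr}W_J=O_*(\delta),\qquad(z'W_Jz)^{-1}=O_*(\delta^{-1}),\qquad(\operatorname{tr}W_J)^{-1}=O_*(\delta^{-1}).$$

**Proof.** Let $I_1=\{j:q_j\ge1/2\}$, and let $I_0$ be its complement. We use two facts.

(a) A vector with entries in $[0,1]$ and sum at least an integer $\ell$ dominates a convex combination of 0–1 vectors with exactly $\ell$ ones. Its use below is in the spirit of Marshall and Proschan (1965).

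(b) By the Gauss–Markov theorem, $(\sum_j z_jz_j'/\nu_j)^{-1}$ is the smallest of the matrices $\sum_j\nu_je_je_j'$, over all vectors $e_j$ with $\sum_j e_jz_j'=I$.

*Upper bounds.* The norm and the trace of $W_J$ are convex decreasing functions of the weights $\lambda_j$. On $I_0$ we have $\lambda_j\ge2q_j/(2\delta)$, with $2q_j<1$. By (a), it suffices to treat the model in which the rows in $I_0\setminus J$ are replaced by $\ell=\lfloor\sum_{I_0\setminus J}2q_j\rfloor$ rows of weight $1/(2\delta)$.

Since $\sum_j\min(1,2q_j)\ge n+\delta$, this model has $p'$ rows, where $d=p'-r\ge\delta-5$. Let $D^2$ be its diagonal matrix of inverse weights. On $I_1$ we have $1/\lambda_j\le\min\{\delta,4\delta q_j(1-q_j)\}$, and $\ell\le4\sum_{I_0}q_j(1-q_j)$. Hence
$$\|D\|^2\le2\delta,\qquad\|D\|_F^2\le8\delta^2 .$$

Write the $p'\times r$ standard normal matrix of this model as $Z=OA^{-1}$, where $A=(Z'Z)^{-1/2}$. The matrix $O$ is uniformly distributed among matrices with orthonormal columns and is independent of $A$. By (b), the inverse Gram matrix is at most $AO'D^2OA$.

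The diagonal entries of $A^2$ are reciprocals of $\chi^2_{d+1}$ variables, so $\|A\|_F^2=O_*(r/d)$. Proposition 10.4 of Halko *et al.* (2011) gives $P\{\|A\|\ge xe\sqrt{p'}/(d+1)\}\le x^{-d}$ for $x\ge1$ and $d\ge4$. Thus $\|A\|=O_*(\sqrt{p'}/d)$.

We now replace $O$ by a Gaussian matrix, as in Tropp (2012). Let $\Gamma=OR_0$, where $R_0$ is an independent copy of $(Z'Z)^{1/2}$. Then $\Gamma$ is standard normal and independent of $A$. We have $E\operatorname{tr}R_0^2=rp'$ and $E\operatorname{tr}R_0^4\le3rp'^2$. Hölder's inequality and orthogonal invariance give $ER_0=c_0I$ with $c_0\ge(p'/3)^{1/2}$. By Jensen's inequality, the $L^k$ norm of any norm of $DOA$ is at most $c_0^{-1}$ times that of $D\Gamma A$.

Given $A$, Proposition 10.1 of Halko *et al.* (2011), a form of the Chevet–Gordon inequality, states that
$$E\|D\Gamma A\|\le\|D\|\|A\|_F+\|D\|_F\|A\|,\qquad E\|D\Gamma A\|_F^2=\|D\|_F^2\|A\|_F^2 .$$
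All moments of a norm of a centred Gaussian matrix are comparable. Therefore $\|DOA\|=O_*(1)$ and $\|DOA\|_F^2=O_*(\delta)$.

*Lower bounds.* Since $W_J\ge W$, we may take $J$ empty. By (b), $z'Wz$ is the value at $\nu_j=1/\lambda_j$ of
$$f(\nu)=\inf\Big\{\sum_j\nu_j(z'e_j)^2:\ \sum_je_jz_j'=I\Big\}.$$
This function is concave and nondecreasing on $\nu\ge0$, so $1/f$ is convex and nonincreasing.

On $I_1$ we have $\nu_j\ge(\delta/2)\cdot2(1-q_j)$. By (a), we may assume that $\ell=\lfloor\sum_{I_1}2(1-q_j)\rfloor$ of these $\nu_j$ equal $\delta/2$ and the others vanish. Then
$$\sum_{\nu_j>0}\nu_j^{-1}\le\delta^{-1}\Big\{4\sum_{I_1}(1-q_j)+2\sum_{I_0}q_j\Big\}\le8 .$$
Let $\Pi$ project onto the orthogonal complement of the $z_j$ with $\nu_j=0$. Its rank is
$$r-|I_1|+\ell\ge\sum_j\min(q_j,1-q_j)-3\ge\delta-3 .$$
For admissible $e_j$ we have $|\Pi z|^2=\sum_{\nu_j>0}(z'e_j)(z_j'\Pi z)$. By the Cauchy–Schwarz inequality,
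$$\frac1f\le\frac1{|\Pi z|^2}\sum_{\nu_j>0}\frac1{\nu_j}\Big(\frac{z_j'\Pi z}{|\Pi z|}\Big)^2 .$$
The bracketed variables are standard normal, and $|\Pi z|^2$ is chi-square with at least $\delta-3$ degrees of freedom. Hence $1/f=O_*(\delta^{-1})$. The last assertion follows from Jensen's inequality in $z$. ∎

For $|J|\le2$ and $j\notin J$, abbreviate $q=q_j$, $z=z_j$, $u=u_j^J$, and put
$$x_k=\delta^{-1}z'W_{Jj}^kz,\qquad\psi=(1-q+qx_1)^{-1},\qquad T_k=\delta^{-1}\operatorname{tr}W^k,\qquad\pi_j=q_j(1-q_j)/\delta .$$
We write $x_{kj}$ and $\psi_j$ when the index is needed. The $\pi_j$ sum to one. The Sherman–Morrison formula gives
$$u=\delta^{-1}q\psi W_{Jj}z,\qquad W_J=(I-uz')W_{Jj}. \tag{A.5}$$
Consequently,
$$\begin{aligned}
\delta|u|^2&=q^2\psi^2x_2,\\
\delta\,u'W_Ju&=q^2\psi^2(x_3-q\psi x_2^2),\\
\delta\,u'W_J^2u&=q^2\psi^2(x_4-2q\psi x_2x_3+q^2\psi^2x_2^3).
\end{aligned}\tag{A.6}$$

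**Lemma A.3.** *For $1\le k\le4$, both $T_k$ and $x_k$ equal $\omega_k+O_*(\delta^{-1/2})$. Also $\psi=1+O_*(\delta^{-1/2})$. With $P_0=1$, $P_1(q)=\omega_3-q$ and $P_2(q)=\omega_4-2\omega_3q+q^2$,*
$$\delta\,u'W_J^ku=q^2\{P_k(q)+O_*(\delta^{-1/2})\},\qquad k=0,1,2. \tag{A.7}$$

**Proof.** By Lemma A.2, the variables $T_k$, $x_k$, $1/x_1$, $\psi$ and $1/\psi$ are $O_*(1)$, and $\|W_{Jj}^k\|_F=O_*(\delta^{1/2})$. The matrix $W_{Jj}^k-W^k$ has rank at most $3k$ and norm $O_*(1)$. Hence
$$x_k=T_k+O_*(\delta^{-1/2}).$$

Now take $J$ empty. We have $\sum_j z_j'u_j=r$ and $z_j'u_j-q_j=q_j(1-q_j)\psi_j(x_{1j}-1)$. Thus
$$\sum_j\pi_j\psi_j(x_{1j}-1)=(r-n)/\delta. \tag{A.8}$$
Since $(\sum_j\pi_j\psi_j)^{-1}\le\sum_j\pi_j/\psi_j=O_*(1)$, it follows that $T_1=1+O_*(\delta^{-1/2})$. This gives the assertions on $x_1$ and on $\psi=1-q\psi(x_1-1)$, for every $J$.

The identity $W=\sum_j u_ju_j'/\lambda_j$ gives
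$$T_{k+1}=\sum_j\pi_j\,\delta\,u_j'W^ku_j/q_j^2. \tag{A.9}$$
Insert (A.6) for $k=0,1,2$ in turn, and use $\sum_j\pi_jq_j^k=\beta_k$. Up to errors $O_*(\delta^{-1/2})$, we obtain
$$1=T_2,\qquad1=T_3-\beta_1,\qquad\omega_3=T_4-2\beta_1\omega_3+\beta_2 .$$
This identifies $T_2$, $T_3$ and $T_4$. Now (A.7) follows from (A.6). ∎

The next lemma is the second-moment case of fluctuation averaging; see Erdős *et al.* (2013).

**Lemma A.4.** *Let $X_j$ be functions of independent variables $\zeta_1,\zeta_2,\dots$, and let $E_j$ integrate out $\zeta_j$. Suppose that $E_jX_j=0$ and $\|X_j\|_{L^2}\le A$. Suppose also that, for $i\ne j$, $X_j$ is within $L^2$ distance $B$ of a variable not involving $\zeta_i$. Then, for constants $c_j$,*
$$\Big\|\sum_j c_jX_j\Big\|_{L^2}\le A\Big(\sum_j c_j^2\Big)^{1/2}+B\sum_j|c_j| .$$

**Proof.** The operators $1-E_j$ are commuting orthogonal projections. For $i\ne j$ we therefore have $EX_iX_j=E\{(1-E_j)X_i\cdot(1-E_i)X_j\}$, which is at most $B^2$ in absolute value. ∎

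**Lemma A.5.** *For each of the four values of $r$,*
$$\operatorname{tr}M=m+O_*(\sigma),\qquad\operatorname{tr}M=m+O_2(\sigma\delta^{-1/2}), \tag{A.10}$$
$$2\operatorname{tr}M^2=\sigma^2\{1+O_*(\delta^{-1/2})\}, \tag{A.11}$$
$$\operatorname{tr}M^3=O_*(\sigma^3\rho),\qquad E\operatorname{tr}M^3\ge c\sigma^3\rho. \tag{A.12}$$

**Proof.** *First moment.* Summing (A.7) and using (A.2), we obtain, for $|J|\le2$ and $k=0,1,2$,
$$\operatorname{tr}M_JW_J^k=\eta_k+O_*(\sigma),\qquad\eta_k=\delta^{-1}\sum_{i=1}^pq_i^2P_k(q_i). \tag{A.13}$$
The omitted terms $i\in J$ are at most $Cs_4^{1/2}/\delta\le C\sigma$. Note that $\eta_0=m$ and $|\eta_k|\le Cm$. This proves the first part of (A.10).

For the second part, take $J$ empty and $k=1,2$. Apply Lemma A.4 to $X_j=x_{kj}-\delta^{-1}\operatorname{tr}W_j^k$, with $\zeta_j=z_j$. We may take $A=C\delta^{-1/2}$. We may take $B=C\delta^{-1}$, because $\|W_j^k-W_{ij}^k\|_F=O_*(1)$. Hence, whenever $\sum_j|c_j|\le1$,
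$$\sum_jc_j(x_{kj}-T_k)=O_2\Big(\delta^{-1/2}\big(\textstyle\sum_j c_j^2\big)^{1/2}+\delta^{-1}\Big). \tag{A.14}$$
For $c_j=\pi_j$ or $c_j=\pi_jq_j$ the right side is $O_2(\delta^{-1})$, since $\sum_j\pi_j^2\le1/\delta$.

By (A.8), $\sum_j\pi_j(x_{1j}-1)=O_*(\delta^{-1})$. So $T_1=1+O_2(\delta^{-1})$. Next,
$$\psi_j^2x_{2j}=1+(x_{2j}-1)-2q_j(x_{1j}-1)+O_*(\delta^{-1}).$$
Inserting this in $T_1=\sum_j\pi_j\psi_j^2x_{2j}$ gives $T_2=1+O_2(\delta^{-1})$. Insert it also in $\operatorname{tr}M=m\sum_j(q_j^2/s_2)\psi_j^2x_{2j}$, and use (A.14) with $c_j=q_j^2/s_2$ and $c_j=q_j^3/s_2$. The result is
$$\operatorname{tr}M-m=O_2(m\delta^{-1}+s_4^{1/2}\delta^{-3/2})=O_2(\sigma\delta^{-1/2}).$$

*Second moment.* Let $|J|\le1$. By (A.5), $u_i^J=(I-uz')u_i^{Jj}$ for $i\ne j$. Put
$$v=u-|u|^2z=\delta^{-1}q\psi\,(W_{Jj}-q\psi x_2I)z .$$
Then
$$M_Ju=(I-uz')M_{Jj}v+|u|^2u,\qquad u'M_Ju=v'M_{Jj}v+|u|^4. \tag{A.15}$$
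For any matrix $H$ not involving $z_j$,
$$\|H\|_F=O_*(a)\quad\text{implies}\quad|Hv|=O_*(qa/\delta). \tag{A.16}$$
Take $H=M_{Jj}^{1/2}$, for which $\|H\|_F^2=O_*(m)$ by (A.13). Summing (A.15) over $j$ gives
$$\operatorname{tr}M_J^2=O_*(s_2m/\delta^2+s_4/\delta^2)=O_*(\sigma^2).$$

Now take $J$ empty. By the last bound and (A.13), $z'W_j^kM_jW_j^lz=\eta_{k+l}+O_*(\sigma)$ for $k,l\in\{0,1\}$. Replacing $\psi$ and $x_2$ by 1 costs $O_*(m\delta^{-1/2})=O_*(\sigma)$. Therefore
$$v'M_jv=q^2\delta^{-2}\{\eta_2-2q\eta_1+q^2\eta_0+O_*(\sigma)\}.$$
Also $|u|^4=q^4\delta^{-2}\{1+O_*(\delta^{-1/2})\}$. Summing over $j$,
$$\operatorname{tr}M^2=\delta^{-2}(s_2\eta_2-2s_3\eta_1+s_4\eta_0+s_4)+O_*(\sigma^2\delta^{-1/2}).$$
By (A.1), the main term equals $\sigma^2/2$.

*Third moment.* By (A.16), $|M_jv|=O_*(q\sigma/\delta)$ and
$$|z'M_jv|\le|M_j^{1/2}z|\,|M_j^{1/2}v|=O_*(qm/\delta).$$
So (A.15) gives
$$|Mu_j|^2=O_*\big(q_j^2\sigma^2\delta^{-2}+q_j^4m^2\delta^{-3}+q_j^6\delta^{-3}\big).$$
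Summing, and using $s_4\le s_2$ and (A.2), we get $\operatorname{tr}M^3=O_*(m\sigma^2/\delta+s_6/\delta^3)=O_*(\sigma^3\rho)$.

For the lower bound, $M$ has the same nonzero eigenvalues as the matrix $(u_i'u_j)$. Hence $E\operatorname{tr}M^3\ge\sum_j E|u_j|^6\ge cs_6/\delta^3$. By the Cauchy–Schwarz inequality, we also have
$$E\operatorname{tr}M^3\ge\frac{(E\operatorname{tr}M^2)^2}{E\operatorname{tr}M}\ge\frac{c\sigma^4}{m}\ge c\sigma^3\delta^{-1/2}.\qquad∎$$

It follows from (A.10) and (A.11) that, for each $r$,
$$\Big|\sum_j g_ju_j\Big|^2=m+O_*(\sigma). \tag{A.17}$$

**Lemma A.6.** *We have $\hat m=m+O_2(\sigma\delta^{-1/2})$ and $\hat\sigma^2=\sigma^2\{1+O_1(\delta^{-1/2})\}$.*

**Proof.** Take $r=n$, so that $w_1,\dots,w_n$ are the eigenvalues of $W$. Let $\mathcal F$ be the $\sigma$-field generated by these eigenvalues, and let $y_1,\dots,y_n$ be the columns of $Y$. Let $Q_i$ be the squared length of the coefficient vector in the regression of $y_i$ on the other columns. Partitioned inversion gives
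$$1+Q_i=(W^2)_{ii}/W_{ii}^2. \tag{A.18}$$

Put $R_i=(Q_i-m)/\sigma$, and let $E_i$ integrate out $y_i$. Lemma A.5 and (A.17), with $r=n-1$, give
$$R_i=O_*(1),\qquad E_iR_i=O_2(\delta^{-1/2}),\qquad E_iR_i^2=1+O_1(\delta^{-1/2}).$$

*Removing a column.* Let $f_1,f_2$ be the coefficient vectors in the regressions of $y_1,y_2$ on $y_3,\dots,y_n$. The coefficient vector defining $Q_1$ is $(\xi,f_1-\xi f_2)$, where $\xi$ is the coefficient of $y_2$. Thus
$$Q_1-|f_1|^2=-2\xi f_1'f_2+\xi^2(1+|f_2|^2).$$
That coefficient vector is spherically symmetric in $\mathbb R^{n-1}$, and $Q_1=O_*(m)$. Hence $\xi^2=O_*(m/n)$, which is $O_*(\delta^{-1})$.

Lemma A.5 with $r=n-2$ gives $f_1'f_2=O_*(\sigma)$ and $1+|f_2|^2=O_*(n/\delta)$. Therefore $Q_1-|f_1|^2=O_*(\sigma\delta^{-1/2})$, and $f_1$ does not involve $y_2$.

By symmetry, Lemma A.4 applies to $X_i=R_i^k-E_iR_i^k$ for $k=1,2$, with $\zeta_i=y_i$, $A=C$, $B=C\delta^{-1/2}$ and $c_i=1/n$. Since $E(R_1^k\mid\mathcal F)=E(n^{-1}\sum_i R_i^k\mid\mathcal F)$, we obtain
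$$E(R_1\mid\mathcal F)=O_2(\delta^{-1/2}),\qquad E(R_1^2\mid\mathcal F)=1+O_1(\delta^{-1/2}).$$

*The centre.* Given $\mathcal F$, the eigenvectors of $W$ are Haar distributed. Let $H$ be a polynomial in $W$ with $\mathcal F$-measurable coefficients and trace zero. Then
$$E(H_{11}\mid\mathcal F)=0,\qquad E(H_{11}^2\mid\mathcal F)=\frac{2\operatorname{tr}H^2}{n(n+2)},\qquad E(|H_{11}|^k\mid\mathcal F)\le C_k(\|H\|_F/n)^k .$$
Apply this to $B=nW/\tau_1-I$, for which $\operatorname{tr}B^2=n\hat m$, and write $\epsilon=B_{11}$. Lemma A.2 gives $1+\hat m=O_*(n/\delta)$, so $\epsilon=O_*(\delta^{-1/2})$.

By (A.18), $(B^2)_{11}=\epsilon^2+Q_1(1+\epsilon)^2$. Conditioning on $\mathcal F$ gives
$$\hat m=\frac{2\hat m}{n+2}+E\{Q_1(1+\epsilon)^2\mid\mathcal F\}.$$
Hence $\hat m=O_*(m)$ and $\epsilon^2=O_*(m/n)$. Substituting $Q_1=m+\sigma R_1$,
$$\hat m-m=\frac{2\hat m(1+m)}{n+2}+\sigma E(R_1\mid\mathcal F)+O_*(\sigma\delta^{-1/2}).$$
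The first term on the right is $O_*(m/\delta)=O_*(\sigma\delta^{-1/2})$. So $\hat m-m$ is both $O_2(\sigma\delta^{-1/2})$ and $O_*(\sigma)$.

*The scale.* The matrix $H=B^2-2\hat mB-\hat mI$ has trace zero. Its eigenvalues are $n(1+\hat m)(w_i^2/\tau_2-2w_i/\tau_1+1/n)$, so $\hat\sigma^2=2\operatorname{tr}H^2/n^2$. Moreover,
$$H_{11}=(Q_1-\hat m)(1+\epsilon)^2+(1+\hat m)\epsilon^2=\sigma\{R_1+O_2(\delta^{-1/2})\}.$$
Therefore $n\hat\sigma^2/(n+2)=E(H_{11}^2\mid\mathcal F)=\sigma^2\{1+O_1(\delta^{-1/2})\}$. ∎

**Proof of Theorem 2.1.** Put $R=(Q-m)/\sigma$ and
$$\varepsilon_1=\frac{\operatorname{tr}M-m}{\sigma},\qquad\varepsilon_2=\frac{2\operatorname{tr}M^2}{\sigma^2}-1,\qquad\varepsilon_3=\frac{8\operatorname{tr}M^3}{\sigma^3}.$$
Given $Y$, the variable $Q$ is a sum of independent $\chi_1^2$ variables weighted by the eigenvalues of $M$. The first three conditional cumulants of $R$ are $\varepsilon_1$, $1+\varepsilon_2$ and $\varepsilon_3$.

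*Upper bounds.* These are trivial when $\delta$ is bounded, so let $\delta$ be large. The event $|\varepsilon_2|>1/2$ has probability at most $C\delta^{-1/2}$. Off this event, apply the Berry–Esseen theorem given $Y$, and then compare two normal laws. This gives
$$\sup_x|P(Z^+\le x\mid Y)-\Phi(x)|\le C\Big(|\varepsilon_1|+|\varepsilon_2|+\varepsilon_3+\frac{|\hat m-m|}{\sigma}+\Big|\frac{\hat\sigma^2}{\sigma^2}-1\Big|\Big),$$
because $\hat m$ and $\hat\sigma$ are functions of $Y$. Taking expectations and using Lemmas A.5 and A.6 proves (2.4). The same argument, without the last two terms, proves the upper bound in (2.3).

*Lower bound for small $\rho$.* We isolate the third cumulant with a test function; compare the reverse Berry–Esseen inequality of Hall and Barbour (1984). Let $\rho$ be small, so that $\delta$ is large. We have $\operatorname{tr}M^4\le(\operatorname{tr}M^3)^{4/3}$. For $|y|\le1$, expanding the conditional cumulant generating function gives
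$$E(e^{iyR}\mid Y)=e^{-y^2/2}\Big(1+iy\varepsilon_1-\frac{y^2\varepsilon_2}2-\frac{iy^3\varepsilon_3}6\Big)+O\big(\varepsilon_1^2+\varepsilon_2^2+\varepsilon_3^2+\varepsilon_3^{4/3}\big).$$
This is Taylor's formula when all $|\varepsilon_i|\le1$, and it is trivial otherwise. By Lemma A.5, the remainder has expectation $O(\rho^{4/3})$.

Fix a smooth function $f_0$ with compact support in $(0,1)$ such that
$$\int f_0(y)\,ye^{-y^2/2}dy=0,\qquad\int f_0(y)\,y^3e^{-y^2/2}dy=-6 .$$
Then $f(x)=\int f_0(y)\sin(xy)\,dy$ is a Schwartz function, and $Ef(R)=E\varepsilon_3+O(\rho^{4/3})$.

Suppose that $G\sim N(\xi,\zeta^2)$ and $d_K(R,G)\le\rho$. By the upper bound, $d_K(G,N(0,1))\le C\rho$, so $|\xi|+|\zeta-1|\le C\rho$. Hence
$$Ef(G)=\int f_0(y)\sin(\xi y)e^{-\zeta^2y^2/2}dy=O(\rho^2).$$
By (A.12),
$$\|f'\|_{L^1}\,d_K(R,G)\ge Ef(R)-Ef(G)\ge c\rho-C\rho^{4/3}.$$
Thus $\Delta\ge c\rho$ whenever $\rho\le\rho_0$, for a sufficiently small absolute constant $\rho_0$.

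*Lower bound for $\rho>\rho_0$.* It remains to exclude a sequence of models with $\rho>\rho_0$ and $\Delta\to0$. Passing to a subsequence, either $\delta\to\infty$ or $\delta$ is bounded.

Suppose $\delta\to\infty$. By (A.17) and Lemma A.5, $R$ has bounded fourth moments, $ER\to0$, $ER^2\to1$, and $ER^3=E\varepsilon_3+o(1)\ge c\rho_0+o(1)$. A weak limit point of $R$ therefore has positive third central moment. But it must be normal, since $\Delta\to0$. This is a contradiction.

Suppose $\delta$ is bounded. Since $Q>0$, the approximating laws $N(\xi,\zeta^2)$ satisfy $\Phi(-\xi/\zeta)\to0$. Hence $Q/\xi\to1$ in probability. By spherical symmetry, $Q$ is a $\chi_n^2$ variable times an independent factor, so this forces $n\to\infty$.

Now let $W$ be the inverse Gram matrix with $r=n+1$. Denote its eigenvalues, divided by the largest, by $1=l_1\ge\dots\ge l_{n+1}$. By (A.4), (A.18) and orthogonal invariance,
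$$1+Q\overset{d}{=}|g|^2\,\frac{\sum_il_i^2g_i^2}{(\sum_il_ig_i^2)^2}, \tag{A.19}$$
where $g\sim N_{n+1}(0,I)$ is independent of the $l_i$.

We claim that $\sum_i l_i\le K_0$ with probability at least $1/2$, for a constant $K_0$. Fix a large integer $K$, and choose $t'$ with $\sum_jq_j(t')=n-K$. Append $2K$ eigenvalues equal to $1/t'$ to $\Sigma$. The enlarged model has parameter $t'$. Since $q(1-q)$ is 1-Lipschitz, its value $\delta'$ of $\delta$ satisfies $K/2\le\delta'\le\delta+3K/2$.

Let $W'$ be the inverse Gram matrix of the enlarged model. If $K$ is large enough, Lemma A.3 gives, with probability at least $1/2$,
$$\operatorname{tr}W'/\|W'\|\le(\operatorname{tr}W')^2/\operatorname{tr}W'^2\le2\delta' .$$
The matrix $W-W'$ is nonnegative definite of rank at most $2K$. So $\operatorname{tr}W/\|W\|\le2K+\operatorname{tr}W'/\|W'\|$, which proves the claim.

Put $A=\sum_{i>1}l_ig_i^2$, $B=\sum_{i>1}l_i^2g_i^2$ and $F(x)=(x^2+B)/(x^2+A)^2$. By Markov's inequality, $0\le B\le A\le2K_0$ with probability at least $1/4$. Since $|g|^2/n\to1$, (A.19) shows that $nF(g_1)/(1+\xi)\to1$ in probability. Hence $F(g_1)/F(\tilde g_1)\to1$ in probability, where $\tilde g_1$ is an independent copy of $g_1$.

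However, for fixed $(A,B)$, the quantity $E\min\{1,|\log F(g_1)-\log F(\tilde g_1)|\}$ is positive, and it is continuous in $(A,B)$. It is therefore bounded below on the compact set $0\le B\le A\le2K_0$. This contradiction completes the proof. ∎

**Proof of Corollary 2.2.** The ratio $q_j/\lambda_j$ decreases as $\lambda_j$ increases. By Chebyshev's association inequality, the mean of an increasing function of $\lambda_j$ is no larger under the weights $q_j^2$ than under the weights $\lambda_j^2$. Applying this to $q_j^2$ and then to $\lambda_j^2$ gives
$$\frac{s_4}{s_2^2}\le\frac{\sum_j q_j^2\lambda_j^2}{s_2\sum_j\lambda_j^2}\le\frac{a_4}{pa_2^2}.$$
Since $s_6\le s_4$ and $\delta^2\le n^2\le ps_2$, the second term of $\rho$ is at most $s_4\delta^{3/2}/s_2^3\le\delta^{-1/2}a_4/a_2^2$.

If the condition number is at most $\kappa$, then $a_4/a_2^2\le\kappa^2$ and $q_i(1-q_j)\le\kappa q_j(1-q_j)$. Summing over $i$ and $j$ gives $\delta\ge n(p-n)/(\kappa p)$. Finally, $s_2\ge n^2/p$ gives $\delta\le n(p-n)/p$. ∎

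**Proof of Theorem 2.2.** We return to the original scale of $\Sigma$ and assume (1.1).

We have $\operatorname{var}\hat a_1=2a_2/(np)$. By orthogonal invariance, $p\hat a_2$ is the conditional expectation of $\{n(n-1)\}^{-1}\sum_{i\ne j}(y_i'y_j)^2$ given the eigenvalues of $V$. This U-statistic has mean $pa_2$ and variance at most $C\{\operatorname{tr}\Sigma^4/n+(\operatorname{tr}\Sigma^2)^2/n^2\}$. As $p>n$, it follows that $\hat b/b=1+O_P(1/n)$.

Suppose that $y=n/p\to0$. The Cauchy–Schwarz inequality gives $(a_1t)^2\le y(a_1t+a_2t^2)$, so $t=O(y)$. For $x\ge0$,
$$\Big|\frac x{1+x}-x+x^2\Big|\le x^3,\qquad\Big|\frac{x^2}{(1+x)^2}-x^2+2x^3\Big|\le3x^4 .$$
Hence $y=a_1t-a_2t^2+O(y^3)$ and $s_2/p=a_2t^2-2a_3t^3+O(y^4)$. Eliminating $t$, we find
$$m=\frac yb\Big\{1+\Big(\frac{3a_2}{a_1^2}-\frac{2a_3}{a_1a_2}\Big)y+O(y^2)\Big\}.$$
Also $\delta\sim n$, $s_3/n=O(y^2)$ and $s_4/n=O(y^3)$. So (A.3) gives $\sigma^2\sim2m^2/n$.

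By Theorem 2.1 and Corollary 2.2, $R\to N(0,1)$. Since $Z_S=(n/2)^{1/2}(\hat bQ/y-1)$,
$$Z_S=R+\frac{n^{3/2}}{\sqrt2\,p}\{\theta+o(1)\}+o_P(1). \tag{A.20}$$
This proves (i), and the sufficiency in (ii).

For necessity, let $\Sigma=I$, so that $\theta=1$. Take a subsequence along which $n^{3/2}/p$ is bounded away from zero and $n/p\to y_0$. If $y_0=0$, then (A.20) gives $\limsup P(Z_S\le0)<1/2$. If $y_0>0$, the exact law in Example 4.1 gives $\hat bQ/y\to(1-y_0)^{-1}\in(1,\infty]$ in probability. Then $Z_S\to\infty$ in probability. ∎

**Proof of Theorem 2.3.** Take any sequence of mean vectors. In the notation of (A.4), $\varphi=\delta^{-1}\sum_j q_j^2h_j^2$. Put $U=\sum_j h_ju_j$. By (A.7),
$$\sum_jh_j^2|u_j|^2=\varphi\{1+O_*(\delta^{-1/2})\}.$$
For $i\ne j$, (A.5) gives $u_j'u_i=v'u_i^{\{j\}}$, where $v=u_j-|u_j|^2z_j$. By (A.16), this is $O_*(q_iq_j\delta^{-3/2})$.

Changing the sign of $z_j$ changes the sign of $u_j$ and leaves the other $u_i$ fixed. Therefore
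$$E\Big(\sum_{i\ne j}h_ih_ju_i'u_j\Big)^2=2\sum_{i\ne j}h_i^2h_j^2E(u_i'u_j)^2\le C\varphi^2/\delta .$$
Thus $|U|^2=\varphi\{1+o_P(1)\}$.

Given $Y$, the cross term $2U'\sum_j g_ju_j$ in (A.4) has mean zero and variance at most $4\|M\||U|^2$. By (A.12), $\|M\|=O_*(\sigma\rho^{1/3})$. The cross term is therefore $o_P(\sigma+\varphi)$.

The distribution of $(\hat m,\hat\sigma)$ does not depend on $\mu$. Let $R=(|\sum_j g_ju_j|^2-m)/\sigma$. Lemma A.6 now gives
$$Z^+=R+\varphi/\sigma+o_P(1+\varphi/\sigma),$$
and $R\to N(0,1)$ by Theorem 2.1. The assertion follows along every subsequence on which $\varphi/\sigma$ converges in $[0,\infty]$, and hence uniformly in $\mu$. ∎

## References

Bai, Z. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed., Springer, New York.

Bodnar, T., Dette, H. and Parolya, N. (2016). Spectral analysis of the Moore–Penrose inverse of a large dimensional sample covariance matrix, *J. Multivariate Anal.*, **148**, 160–172.

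Bodnar, T. and Parolya, N. (2024). Reviving pseudo-inverses: Asymptotic properties of large dimensional Moore–Penrose and ridge-type inverses with applications, arXiv:2403.15792.

Chen, L. S., Paul, D., Prentice, R. L. and Wang, P. (2011). A regularized Hotelling's $T^2$ test for pathway analysis in proteomic studies, *J. Amer. Statist. Assoc.*, **106**, 1345–1360.

Cheng, C. and Montanari, A. (2024). Dimension free ridge regression, *Ann. Statist.*, **52**, 2879–2912.

Erdős, L., Knowles, A., Yau, H.-T. and Yin, J. (2013). The local semicircle law for a general class of random matrices, *Electron. J. Probab.*, **18**, no. 59.

Halko, N., Martinsson, P. G. and Tropp, J. A. (2011). Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions, *SIAM Rev.*, **53**, 217–288.

Hall, P. and Barbour, A. D. (1984). Reversing the Berry–Esseen inequality, *Proc. Amer. Math. Soc.*, **90**, 107–110.

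Hastie, T., Montanari, A., Rosset, S. and Tibshirani, R. J. (2022). Surprises in high-dimensional ridgeless least squares interpolation, *Ann. Statist.*, **50**, 949–986.

Imanov, O. Y. L., Turhan, R. I. and Jafarli, I. (2026). A transport geometry of benign overfitting, arXiv:2604.08625.

Langsrud, Ø. (2005). Rotation tests, *Statist. Comput.*, **15**, 53–60.

Li, H., Aue, A., Paul, D., Peng, J. and Wang, P. (2020). An adaptable generalization of Hotelling's $T^2$ test in high dimension, *Ann. Statist.*, **48**, 1815–1847.

Li, W., Li, Z. and Wang, Q. (2026). On eigenvector statistics of large-dimensional sample covariance matrices with applications, arXiv:2610.12928.

Li, Y., Pan, G. and Zhou, W. (2026). When is Hotelling's $T^2$ asymptotically $F$-distributed?, arXiv:2610.12903.

Li, Z., Xie, C. and Wang, Q. (2021). Provable more data hurt in high dimensional least squares estimator, arXiv:2008.06296.

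Marshall, A. W. and Proschan, F. (1965). An inequality for convex functions involving majorization, *J. Math. Anal. Appl.*, **12**, 87–90.

Pan, G. M. and Zhou, W. (2011). Central limit theorem for Hotelling's $T^2$ statistic under large dimension, *Ann. Appl. Probab.*, **21**, 1860–1910.

Secchi, P., Stamm, A. and Vantini, S. (2013). Inference for the mean of large $p$ small $n$ data: A finite-sample high-dimensional generalization of Hotelling's theorem, *Electron. J. Stat.*, **7**, 2005–2031.

Srivastava, M. S. (2007). Multivariate theory for analyzing high dimensional data, *J. Japan Statist. Soc.*, **37**, 53–86.

Tropp, J. A. (2012). A comparison principle for functions of a uniformly random subspace, *Probab. Theory Related Fields*, **153**, 759–769.
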